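# A short proof of third order convergence in time for parabolic optimal control problems with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Springer and Vexler proved an error bound of order $|\log k|^{1/2}k^3+h^2$ for a linear quadratic control problem for the heat equation with finitely many time-dependent, box constrained controls. Their method combines piecewise linear discontinuous Galerkin time stepping, first order finite elements, variational control discretization and post-processing. We give a short, self-contained proof. It rests on a residual estimate for the discrete optimality system and on the fact that the time stepping scheme damps right hand sides with small interval means. We keep their hypotheses on the domain (a convex polytope), the regularity of the data and the meshes, and obtain the order $k^3+h^2$. The logarithm and their additional hypothesis on the active set are not needed.

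**Keywords** optimal control · heat equation · box constraints · discontinuous Galerkin method · superconvergence · post-processing

**Mathematics Subject Classification** 49M25 · 65M15 · 65M60

## 1 Introduction

On a bounded convex polytope $\Omega\subset\mathbb R^d$, $d\le3$, and a time interval $I=(0,T)$, we consider the minimization of

$$J(q,u)=\frac12\int_0^T\!\!\int_\Omega (u-u_d)^2\,dx\,dt+\frac\alpha2\int_0^T|q(t)|^2\,dt. \tag{1a}$$

The state $u$ is determined from the control $q\colon I\to\mathbb R^D$ by

$$\partial_tu-\Delta u=f+Gq\ \text{ in } I\times\Omega,\qquad u=0\ \text{ on } I\times\partial\Omega,\qquad u(0)=u_0, \tag{1b}$$

and the control has to satisfy

$$q^a\le q(t)\le q^b\quad\text{for almost all } t\in I. \tag{1c}$$

Here $\alpha>0$, the vectors $q^a,q^b\in\mathbb R^D$ satisfy $q^a<q^b$ componentwise, and $G\colon\mathbb R^D\to H^1_0(\Omega)$ is linear.

The optimal control generally has kinks, which makes high orders in the time step $k$ hard to reach. First order estimates are given in [14]. Second order was obtained in [15] by post-processing, under an assumption on the active set, and in [4] without such an assumption, using Hinze's variational discretization [8]. Springer and Vexler [17] combined variational discretization with the reconstruction of a piecewise linear discontinuous Galerkin (dG) solution. Their main result, [17, Corollary 4], bounds the $L^2$ error of the post-processed control by $\mathcal O(|\log k|^{1/2}k^3+h^2)$, where $h$ is the spatial mesh size. It requires regular data (Assumption 1 below) and comparable neighbouring time steps (Assumption 2). It also requires that the time intervals on which a constraint switches have total length $\mathcal O(k)$. We are not aware of another proof of this result.

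We prove the bound $\mathcal O(k^3+h^2)$ for the same method under Assumptions 1 and 2 alone (Corollary 2). The argument has three steps.

1. The distance from *any* function to the discrete optimal adjoint is bounded by its residual in the discrete optimality system (Lemma 5). We insert a temporal projection of the exact adjoint.
2. Every term of this residual contains a dG solution operator acting on a function of size $\mathcal O(k^2)$. The operator gains a factor $k$, up to the integrals of that function over the time intervals (Lemma 4).
3. These integrals vanish away from the kinks, and their absolute values always sum to $\mathcal O(k^3)$ (Lemma 6).

Several parts of the proof in [17] thereby become unnecessary: the maximum norm error estimates, the preliminary second order bound for the control, the three auxiliary controls with their sign discussion, and the stability estimate for $\Delta^2$. Apart from textbook results, stated where they are used, everything is proved here.

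Many ingredients have precedents. The comparison with a projection of the exact solution and the separate treatment of critical intervals are taken from [17] and go back to Meyer and Rösch [16]. Lemma 5 is a form of the monotonicity argument of [8]; related residual and stability estimates appear in [9] and [6]. The dG stability estimate and the spatial error bound are known [13], and we derive them in the manner of discrete maximal regularity [10, 1]. The temporal projections are classical [18, Chapter 12]. The reconstruction is that of [11], modified as in [17]; see [12] for its superconvergence and [1] for the reproduction of polynomials used in Lemma 3. The divided difference argument in Lemma 6 is borrowed from sublevel set estimates [2]. Our contribution is the reduction of the theorem to the three steps above, together with Lemma 6.

Section 2 treats the continuous problem and Section 3 its discretization. Section 4 contains the estimates for a fixed control, and Section 5 the main result. Numerical experiments for the method can be found in [17, Section 6].

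## 2 Problem setting and regularity

Let $H=L^2(\Omega)$, $V=H^1_0(\Omega)$ and $Q=L^2(I,\mathbb R^D)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$, and add a subscript $\omega$ for those of $L^2(\omega,H)$. The norm of $Q$ is $|\cdot|_I$. The operator $G$ is regarded as a map into $H$, with adjoint $G^*$.

Constants $C$ depend only on $\Omega$, $T$, $D$, $G$ and the mesh regularity constants of Section 3. In particular, they do not depend on $k$, $h$ or $\alpha$.

Let $A=-\Delta$ be the Dirichlet Laplacian in $H$. By convexity, $\operatorname{dom}A=H^2(\Omega)\cap V$ and $\|v\|_{H^2(\Omega)}\le C\|Av\|$ [7, Chapter 3]. For $g\in L^2(I,H)$ and $v_0\in V$, the problem

$$\partial_tv+Av=g,\qquad v(0)=v_0 \tag{2}$$

has a unique solution in $\mathcal W:=H^1(I,H)\cap L^2(I,\operatorname{dom}A)\subset C(\bar I,V)$. This follows by expansion in eigenfunctions of $A$; cf. [5, Section 7.1].

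For $q\in Q$, let $u(q)$ be the solution of (1b), and let $z(q)$ solve

$$-\partial_tz+Az=u(q)-u_d,\qquad z(T)=0.$$

Let $Q_{\rm ad}\subset Q$ be the set defined by (1c). The orthogonal projection $P_{Q_{\rm ad}}$ onto it acts by componentwise truncation. We put

$$N(y):=P_{Q_{\rm ad}}\big(-\alpha^{-1}G^*y\big),\qquad y\in L^2(I,H).$$

This map is Lipschitz continuous with constant $\alpha^{-1}\|G\|$. Problem (1) is strictly convex and has a unique solution $\bar q$. With $\bar u=u(\bar q)$ and $\bar z=z(\bar q)$, it is characterized by $\bar q=N(\bar z)$ [19].

**Assumption 1** The data satisfy

- $u_0\in V$ and $\Delta u_0\in V$,
- $f\in H^1(I,H)\cap C(\bar I,V)$,
- $u_d\in H^2(I,H)\cap H^1(I,\operatorname{dom}A)$ and $\Delta u_d(T)\in V$.

This assumption is in force throughout. We include the regularity argument of [15, 17] for completeness.

**Lemma 1** *We have $\bar u\in H^2(I,H)\cap H^1(I,\operatorname{dom}A)$ and $\bar z\in H^3(I,H)\cap H^2(I,\operatorname{dom}A)$. In particular,*

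$$\mathcal E:=\|\partial_t^2\bar u\|_I+\|\partial_t^2\Delta\bar z\|_I+\|\partial_t^3\bar z\|_I<\infty .$$

*Proof* Suppose that in (2) we have $g\in H^1(I,H)$, $v_0\in\operatorname{dom}A$ and $g(0)-Av_0\in V$. Then $\partial_tv\in\mathcal W$. Indeed, if $w\in\mathcal W$ solves (2) with data $\partial_tg$ and $g(0)-Av_0$, then $v_0+\int_0^tw$ solves (2). We apply this three times.

Since $\bar z\in\mathcal W$, we have $\bar q=N(\bar z)\in H^1(I,\mathbb R^D)$. Moreover $f(0)+G\bar q(0)-Au_0\in V$, so $\partial_t\bar u\in\mathcal W$.

Now $g:=\bar u-u_d$ belongs to $H^2(I,H)\cap H^1(I,\operatorname{dom}A)$. Arguing backward in time, we find that $w:=\partial_t\bar z$ lies in $\mathcal W$ and solves $-\partial_tw+Aw=\partial_tg$ with $w(T)=-g(T)\in\operatorname{dom}A$.

Finally, $\partial_tu_d\in\mathcal W\subset C(\bar I,V)$, so

$$\partial_tg(T)-Aw(T)=f(T)+G\bar q(T)-\partial_tu_d(T)+\Delta u_d(T)\in V .$$

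Hence $\partial_tw\in\mathcal W$. □

## 3 Discretization of the problem

### 3.1 Discretization in time

Let $0=t_0<\dots<t_M=T$ with $M\ge2$, and set $I_m=(t_{m-1},t_m]$, $k_m=t_m-t_{m-1}$ and $k=\max_mk_m$.

**Assumption 2** There is a constant $\kappa\ge1$, independent of the mesh, such that $\kappa^{-1}\le k_m/k_{m-1}\le\kappa$ for $m=2,\dots,M$.

Let $Y_k$ be the space of $H$-valued functions that are affine on each $I_m$, and let $X_k\subset Y_k$ consist of those with values in $V$. We write $v_m^\pm$ for the one-sided limits at $t_m$ and $[v]_m=v_m^+-v_m^-$, with the convention $v_0^-=v_M^+=0$. For functions that are piecewise $H^1$ in time, define

$$\begin{aligned}b(v,\varphi)&:=\sum_{m=1}^M(\partial_tv,\varphi)_{I_m}+\sum_{m=0}^{M-1}([v]_m,\varphi_m^+)\\&\phantom{:}=-\sum_{m=1}^M(v,\partial_t\varphi)_{I_m}-\sum_{m=1}^{M}(v_m^-,[\varphi]_m).\end{aligned} \tag{3}$$

The second line follows by integration by parts. Adding the two lines gives

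$$2b(v,v)=\sum_{m=0}^M\|[v]_m\|^2\ge0. \tag{4}$$

Put $B(v,\varphi)=b(v,\varphi)+(\nabla v,\nabla\varphi)_I$. By (4) and the Lax–Milgram lemma, for $g\in L^2(I,H)$ there are unique $S_kg,\,S_k^*g\in X_k$ with

$$B(S_kg,\varphi)=(g,\varphi)_I=B(\varphi,S_k^*g)\qquad\forall\varphi\in X_k .$$

The operators $S_k$ and $S_k^*$ are adjoint in $L^2(I,H)$, and time reversal exchanges their roles. The semidiscrete state $u_k(q)\in X_k$ and adjoint $z_k(q)\in X_k$ are defined by

$$B(u_k,\varphi)=(f+Gq,\varphi)_I+(u_0,\varphi_0^+),\qquad B(\varphi,z_k)=(\varphi,u_k-u_d)_I\qquad\forall\varphi\in X_k. \tag{5}$$

By (3), the exact pair $(u(q),z(q))$ satisfies the same two identities. Note also that

$$u_k(q)=u_0+S_k(f+Gq-Au_0),\qquad z_k(q)=S_k^*(u_k(q)-u_d). \tag{6}$$

**Lemma 2** *For $g\in L^2(I,H)$, the function $v=S_kg$ takes values in $\operatorname{dom}A$ and satisfies*

$$b(v,\varphi)=(g-Av,\varphi)_I\quad\forall\varphi\in Y_k,\qquad \|Av\|_I\le\|g\|_I,\qquad\|v\|_I\le C\|g\|_I. \tag{7}$$

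*If $g\in L^2(I,\operatorname{dom}A)$, then $S_kAg=AS_kg$. The same statements hold for $S_k^*$, with the arguments of $b$ exchanged.*

*Proof* On a fixed mesh, $\varphi\mapsto(g,\varphi)_I-b(v,\varphi)$ is bounded on $Y_k$ in the norm $\|\cdot\|_I$. It therefore equals $(r,\varphi)_I$ for some $r\in Y_k$. Then $(\nabla v,\nabla\varphi)_I=(r,\varphi)_I$ for all $\varphi\in X_k$, which means $Av=r$. This proves the identity in (7).

Take $\varphi=Av$. Since $b(v,Av)=b(A^{1/2}v,A^{1/2}v)\ge0$, we get $\|Av\|_I\le\|g\|_I$, and the last bound follows from Poincaré's inequality. Replacing $\varphi$ by $A^{-1}\varphi$ in the identity shows that $A^{-1}S_kg=S_kA^{-1}g$, which gives the commutation. □

For $v\in H^1(I,H)$, let $P_kv,\,R_kv\in Y_k$ have the same mean as $v$ on every $I_m$ and satisfy

$$(P_kv)_m^-=v(t_m),\qquad (R_kv)_{m-1}^+=v(t_{m-1}),\qquad m=1,\dots,M.$$

The second and the first line of (3), respectively, give

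$$b(v-P_kv,\varphi)=0=b(\varphi,v-R_kv)\qquad\forall\varphi\in Y_k. \tag{8}$$

In the local variable $\tau=(t-t_{m-1})/k_m$,

$$R_kv=(1-2\tau)\,v(t_{m-1})+\frac{2\tau}{k_m}\int_{I_m}v\,dt\quad\text{on }I_m.$$

Hence $\sup_{I_m}\|R_kv\|\le3\sup_{I_m}\|v\|$. For $v\in H^2(I,H)$, subtract the linear Taylor polynomial at $t_{m-1}$. The remainder is bounded by $\tau k_m\int_{I_m}\|\partial_t^2v\|\,dt$, and the formula for $R_k$ yields

$$\sup_{I_m}\|v-R_kv\|\le2k_m\int_{I_m}\|\partial_t^2v\|\,dt,\qquad\|v-R_kv\|_I\le2k^2\|\partial_t^2v\|_I. \tag{9}$$

By symmetry, these three bounds also hold for $P_k$. We use the same operators for real-valued functions.

The *reconstruction* $\tilde\pi_kv$ of $v\in Y_k$ is defined as in [17]. On $I_m$ with $m<M$, it is the quadratic polynomial that takes the values $v_{m-1}^+$, $v(t_{m-1}+\frac23k_m)$ and $v_m^+$ at $\tau=0,\frac23,1$. On $I_M$, it is the continuation of the polynomial from $I_{M-1}$.

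**Lemma 3** *Under Assumption 2, all $v_k\in Y_k$ and $v\in H^3(I,H)$ satisfy*

$$\|\tilde\pi_kv_k\|_I\le C\|v_k\|_I,\qquad\|v-\tilde\pi_kR_kv\|_I\le Ck^3\|\partial_t^3v\|_I.$$

*Proof* Let $\omega_m=I_m\cup I_{m+1}$ for $m<M$, and $\omega_M=\omega_{M-1}$. The Lagrange polynomials for the nodes $0,\frac23,1$ are bounded on $[0,1+\kappa]$. Together with the inverse inequality for affine functions, this gives

$$\sup_{I_m}\|\tilde\pi_kv_k\|\le C\sup_{\omega_m}\|v_k\|\le Ck_m^{-1/2}\|v_k\|_{\omega_m}.$$

Each time interval lies in at most three of the $\omega_m$, so the first bound follows.

Suppose $v$ is quadratic on $\omega_m$. On each of the two subintervals, $v-R_kv$ has mean zero and vanishes at $\tau=0$, so it is a multiple of $\tau(\tau-\frac23)$. Thus $\tilde\pi_kR_kv=v$ on $I_m$. For general $v$, subtracting a quadratic Taylor polynomial on $\omega_m$ therefore gives

$$\sup_{I_m}\|v-\tilde\pi_kR_kv\|\le Ck^2\int_{\omega_m}\|\partial_t^3v\|\,dt.$$

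The second bound follows by the Cauchy–Schwarz inequality and summation. □

### 3.2 Discretization in space

Let $V_h\subset V$ be the space of continuous linear, bilinear or trilinear finite elements on a shape regular mesh of size $h$. Let $\Pi_h$ and $E_h$ be the $L^2$ and Ritz projections onto $V_h$. The only approximation property we use is the standard estimate [3]

$$\|v-E_hv\|\le Ch^2\|\nabla^2v\|\qquad\forall v\in\operatorname{dom}A. \tag{10}$$

Let $X_{kh}\subset X_k$ consist of the functions with values in $V_h$. Replacing $X_k$ by $X_{kh}$ above defines $S_{kh}$, $S_{kh}^*$, $u_{kh}(q)$ and $z_{kh}(q)$. Define $A_h\colon V_h\to V_h$ by $(A_hv,\varphi)=(\nabla v,\nabla\varphi)$ for $\varphi\in V_h$. Testing with $A_hv$, as in the proof of Lemma 2, gives

$$\|A_hv\|_I\le\|g\|_I,\qquad\|v\|_I\le C\|g\|_I\qquad\text{for } v=S_{kh}g \text{ and for } v=S^*_{kh}g. \tag{11}$$

### 3.3 Treatment of the control

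As in [8], the control is not discretized. For $\sigma\in\{k,kh\}$, let $\bar q_\sigma$ be the unique minimizer of $J(q,u_\sigma(q))$ over $Q_{\rm ad}$, and put $\bar u_\sigma=u_\sigma(\bar q_\sigma)$ and $\bar z_\sigma=z_\sigma(\bar q_\sigma)$. The gradient of this functional is $\alpha q+G^*z_\sigma(q)$, so

$$\bar q_\sigma=N(\bar z_\sigma).$$

By linearity,

$$z_\sigma(p)-z_\sigma(q)=S_\sigma^*S_\sigma G(p-q)\qquad\forall p,q\in Q. \tag{12}$$

The *post-processed control* is $\tilde q_\sigma:=N(\tilde\pi_k\bar z_\sigma)$.

## 4 Error estimates for a fixed control

### 4.1 Supercloseness of the semidiscrete adjoint

**Theorem 1** *Let $q\in Q$ be such that $u=u(q)\in H^2(I,H)\cap H^1(I,\operatorname{dom}A)$ and $z=z(q)\in H^2(I,\operatorname{dom}A)$. Then*

$$\|R_kz-z_k(q)\|_I\le Ck^3\big(\|\partial_t^2u\|_I+\|\partial_t^2\Delta z\|_I\big).$$

The additional power of $k$ compared with (9) comes from the following lemma.

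**Lemma 4** *For all $g\in L^2(I,H)$,*

$$\|S_kg\|_I+\|S_k^*g\|_I\le C\Big(k\|g\|_I+\sum_{m=1}^M\Big\|\int_{I_m}g\,dt\Big\|\Big).$$

*Proof* Let $\Gamma(t)=\int_0^tg$, let $w\in L^2(I,H)$ be arbitrary, and put $y=S_k^*w$. By (3), (8) and Lemma 2,

$$(S_kg,w)_I=(g,y)_I=b(\Gamma,y)=b(P_k\Gamma,y)=(P_k\Gamma,w-Ay)_I\le2\|P_k\Gamma\|_I\|w\|_I.$$

Hence $\|S_kg\|_I\le2\|P_k\Gamma\|_I$. On $I_m$ we have

$$\|P_k\Gamma\|\le3\sup_{I_m}\|\Gamma\|\le3\sum_{j=1}^M\Big\|\int_{I_j}g\,dt\Big\|+3k^{1/2}\|g\|_{I_m}.$$

Taking the $L^2$ norm in time proves the bound for $S_k$. The bound for $S_k^*$ follows by time reversal. □

*Proof of Theorem 1* Write $u_k=u_k(q)$, $z_k=z_k(q)$, $\eta=u-P_ku$ and $\zeta=R_kz-z$. By (5), its counterpart for $(u,z)$, and (8), all $\varphi\in X_k$ satisfy

$$B(P_ku-u_k,\varphi)=-(A\eta,\varphi)_I,\qquad B(\varphi,R_kz-z_k)=(\varphi,A\zeta+u-u_k)_I.$$

The first equation says that $u-u_k=\eta-S_kA\eta$. Insert this into the second and commute $A$ with $S_k$ and $S_k^*$:

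$$R_kz-z_k=S_k^*(A\zeta+\eta)-AS_k^*S_k\eta .$$

Lemma 2 gives $\|AS_k^*S_k\eta\|_I\le\|S_k\eta\|_I$. Both $\eta$ and $A\zeta=R_kAz-Az$ have mean zero on every $I_m$. By Lemma 4,

$$\|R_kz-z_k\|_I\le Ck\big(\|\eta\|_I+\|A\zeta\|_I\big),$$

and (9) completes the proof. □

### 4.2 The spatial error

**Theorem 2** *For every $q\in Q$,*

$$\|z_k(q)-z_{kh}(q)\|_I\le Ch^2\big(\|\nabla^2u_k(q)\|_I+\|\nabla^2z_k(q)\|_I\big).$$

*Proof* We omit the argument $q$. By (6) and Lemma 2, $u_k$ and $z_k$ take values in $\operatorname{dom}A$. Put $e=\Pi_hu_k-u_{kh}$ and $y=S_{kh}^*e$. Since $B(u_k-u_{kh},y)=0$ and $b(\Pi_hu_k-u_k,y)=0$,

$$\|e\|_I^2=B(e,y)=(\nabla(\Pi_hu_k-u_k),\nabla y)_I=(\Pi_hu_k-E_hu_k,A_hy)_I\le\|u_k-E_hu_k\|_I\|e\|_I.$$

The last step uses (11) and $\Pi_hu_k-E_hu_k=\Pi_h(u_k-E_hu_k)$. With (10) we obtain

$$\|u_k-u_{kh}\|_I\le2\|u_k-E_hu_k\|_I\le Ch^2\|\nabla^2u_k\|_I.$$

The same argument backward in time gives $\|z_k-S_{kh}^*(u_k-u_d)\|_I\le Ch^2\|\nabla^2z_k\|_I$. The remaining difference is $S_{kh}^*(u_k-u_d)-z_{kh}=S_{kh}^*(u_k-u_{kh})$, and (11) bounds it by $C\|u_k-u_{kh}\|_I$. □

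## 5 Error analysis for the optimal control problem

The discrete optimal adjoint solves the fixed point equation $y=z_\sigma(N(y))$. The temporal and the spatial estimate both follow from the stability of this equation.

**Lemma 5** *For $\sigma\in\{k,kh\}$ and every $y\in L^2(I,H)$,*

$$\|y-\bar z_\sigma\|_I\le C(1+\alpha^{-1/2})\,\|y-z_\sigma(N(y))\|_I.$$

*Proof* Put $\rho=y-z_\sigma(N(y))$ and $\delta=N(y)-\bar q_\sigma$. By (12),

$$y-\bar z_\sigma=\rho+S_\sigma^*S_\sigma G\delta. \tag{13}$$

The projection $P$ onto a closed convex set satisfies $|Px-Px'|^2\le\langle x-x',Px-Px'\rangle$. Since $\delta=N(y)-N(\bar z_\sigma)$, it follows that

$$\alpha|\delta|_I^2\le-(y-\bar z_\sigma,G\delta)_I=-(\rho,G\delta)_I-\|S_\sigma G\delta\|_I^2.$$

Therefore

$$\|S_\sigma G\delta\|_I^2\le\|G\|\,\|\rho\|_I|\delta|_I-\alpha|\delta|_I^2\le\frac{\|G\|^2}{4\alpha}\|\rho\|_I^2.$$

Insert this into (13) and use that $S_\sigma^*$ is bounded. □

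### 5.1 Time discretization

**Theorem 3** *Under Assumptions 1 and 2,*

$$\|\bar z-\tilde\pi_k\bar z_k\|_I\le C(1+\alpha^{-3/2})\,k^3\,\mathcal E.$$

The Lipschitz continuity of $N$ transfers this bound to the control.

**Corollary 1** *Under Assumptions 1 and 2, $|\bar q-\tilde q_k|_I\le C(\alpha^{-1}+\alpha^{-5/2})\,k^3\,\mathcal E$.*

The kinks enter the proof only through the next lemma, which takes the place of a hypothesis on the active set. It rests on a simple observation: a function can be small at many well separated points only if its second derivative is small somewhere between them. We write $s_+=\max(s,0)$.

**Lemma 6** *For every real-valued $\phi\in H^3(I)$ and every time mesh,*

$$\sum_{m=1}^M\Big|\int_{I_m}\big((R_k\phi)_+-\phi_+\big)\,dt\Big|\le26\,k^3\Big(\max_{\bar I}|\phi''|+2\int_I|\phi'''|\,dt\Big).$$

*Proof* Let $\mu_m=\max_{\bar I_m}|\phi''|$. By (9), $|R_k\phi-\phi|\le2k^2\mu_m$ on $I_m$. Call $I_m$ *critical* if $|\phi|\le2k^2\mu_m$ at some point of $I_m$, and mark one such point.

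On a noncritical interval, $\phi$ and $R_k\phi$ have the same constant sign. The integrand is then $0$ or $R_k\phi-\phi$, so the integral vanishes. A critical interval contributes at most $2k^2k_m\mu_m$. It therefore suffices to show that

$$\sum_{I_m\text{ critical}}k_m\mu_m\le13k\Big(\max_{\bar I}|\phi''|+2\int_I|\phi'''|\,dt\Big). \tag{14}$$

Collect the critical intervals into groups from left to right, closing a group as soon as its total length reaches $12k$. Every group has total length below $13k$, and different groups have disjoint convex hulls. At most one group remains unclosed, and it contributes at most $13k\max_{\bar I}|\phi''|$ to (14).

Consider a closed group with convex hull $K$, and let $\mu=\max_{\bar K}|\phi''|$. Choose a point $t^*$ in one of its intervals such that the group has length at least $6k$ on each side of $t^*$. Let $x_1,x_2,x_3$ be the marked points of the first interval, the interval containing $t^*$, and the last interval. Then

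$$x_2-x_1\ge4k,\qquad x_3-x_2\ge4k,\qquad|\phi(x_j)|\le2k^2\mu\quad(j=1,2,3).$$

Both first divided differences are thus at most $k\mu$ in absolute value. By the mean value theorem for divided differences, some $\xi\in K$ satisfies

$$|\phi''(\xi)|=2\,\big|\phi[x_1,x_2,x_3]\big|\le2\cdot\frac{2k\mu}{8k}=\frac\mu2 .$$

Hence $\mu\le\frac\mu2+\int_K|\phi'''|\,dt$, that is, $\mu\le2\int_K|\phi'''|\,dt$. The group contributes at most $13k\mu\le26k\int_K|\phi'''|\,dt$. Summing over the groups proves (14). □

*Proof of Theorem 3* We apply Lemma 5 with $y=R_k\bar z$. Put $p=N(R_k\bar z)$. By (12), the residual is

$$R_k\bar z-z_k(p)=\big(R_k\bar z-z_k(\bar q)\big)-S_k^*S_kG(p-\bar q).$$

Theorem 1 applies by Lemma 1 and bounds the first term by $Ck^3\mathcal E$. For the second term, Lemmas 2 and 4 give

$$\|S_k^*S_kG(p-\bar q)\|_I\le C\Big(k\,|p-\bar q|_I+\sum_{m=1}^M\Big|\int_{I_m}(p-\bar q)\,dt\Big|\Big). \tag{15}$$

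We have $\|\partial_t^2\bar z\|_I\le C\|\partial_t^2\Delta\bar z\|_I\le C\mathcal E$. The embedding $H^1(I,H)\subset C(\bar I,H)$ then also gives $\max_{\bar I}\|\partial_t^2\bar z\|\le C\mathcal E$. By (9) and the Lipschitz continuity of $N$,

$$|p-\bar q|_I\le C\alpha^{-1}k^2\mathcal E.$$

To bound the sum in (15), let $\phi_i=-\alpha^{-1}(G^*\bar z)_i$. Truncation to $[q_i^a,q_i^b]$ is the map

$$s\mapsto q_i^a+(s-q_i^a)_+-(s-q_i^b)_+ .$$

The operator $R_k$ commutes with $G^*$ and preserves constants. Hence $p_i-\bar q_i$ is the difference of the two functions $(R_k\phi)_+-\phi_+$ with $\phi=\phi_i-q_i^a$ and $\phi=\phi_i-q_i^b$. Lemma 6 yields

$$\sum_{m=1}^M\Big|\int_{I_m}(p-\bar q)\,dt\Big|\le C\alpha^{-1}k^3\Big(\max_{\bar I}\|\partial_t^2\bar z\|+\|\partial_t^3\bar z\|_I\Big)\le C\alpha^{-1}k^3\mathcal E .$$

The residual is thus at most $C(1+\alpha^{-1})k^3\mathcal E$, and Lemma 5 gives

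$$\|R_k\bar z-\bar z_k\|_I\le C(1+\alpha^{-1/2})(1+\alpha^{-1})k^3\mathcal E\le C(1+\alpha^{-3/2})k^3\mathcal E.$$

Finally, by Lemma 3,

$$\|\bar z-\tilde\pi_k\bar z_k\|_I\le\|\bar z-\tilde\pi_kR_k\bar z\|_I+C\|R_k\bar z-\bar z_k\|_I\le C(1+\alpha^{-3/2})k^3\mathcal E.\qquad\square$$

### 5.2 Spatial discretization

**Theorem 4** *Under Assumptions 1 and 2,*

$$\|\tilde\pi_k(\bar z_k-\bar z_{kh})\|_I\le C(1+\alpha^{-1/2})\,h^2\big(\|\nabla^2\bar u_k\|_I+\|\nabla^2\bar z_k\|_I\big).$$

*Proof* Apply Lemma 5 with $\sigma=kh$ and $y=\bar z_k$. Since $N(\bar z_k)=\bar q_k$, the residual is $z_k(\bar q_k)-z_{kh}(\bar q_k)$, which is bounded by Theorem 2. Lemma 3 gives the claim. □

**Corollary 2 (Main result)** *Under Assumptions 1 and 2, the post-processed control $\tilde q_{kh}=P_{Q_{\rm ad}}(-\alpha^{-1}G^*\tilde\pi_k\bar z_{kh})$ satisfies*

$$\begin{aligned}|\bar q-\tilde q_{kh}|_I\le{}&C(\alpha^{-1}+\alpha^{-5/2})\,k^3\big(\|\partial_t^2\bar u\|_I+\|\partial_t^2\Delta\bar z\|_I+\|\partial_t^3\bar z\|_I\big)\\&+C(\alpha^{-1}+\alpha^{-3/2})\,h^2\big(\|\nabla^2\bar u_k\|_I+\|\nabla^2\bar z_k\|_I\big).\end{aligned}$$

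*The last bracket is bounded independently of $k$, so $|\bar q-\tilde q_{kh}|_I=\mathcal O(k^3+h^2)$.*

*Proof* We have $|\bar q-\tilde q_{kh}|_I\le\alpha^{-1}\|G\|\,\|\bar z-\tilde\pi_k\bar z_{kh}\|_I$, so the estimate follows from Theorems 3 and 4. By (6) and Lemma 2, the last bracket is at most

$$C\big(\|f\|_I+|\bar q_k|_I+\|\Delta u_0\|+\|u_d\|_I\big),$$

and $\bar q_k$ lies in the bounded set $Q_{\rm ad}$. □

*Remark 1* Theorem 3, Corollary 1, Theorem 4 and Corollary 2 imply, respectively, Theorem 8, Corollary 3, Theorem 9 and Corollary 4 of [17], including the dependence on $\alpha$ up to generic constants. Every norm in our bounds also occurs there, and

$$\alpha^{-5/2}\le\alpha^{-1}+\alpha^{-7/2},\qquad\alpha^{-3/2}\le\alpha^{-1}+\alpha^{-2},$$

where the right hand sides are the factors in [17, Corollary 4]. We read equation (28) of [17] with the initial term $(u_0,\varphi_0^+)$, and the formula for $\tilde q_{kh}$ there with the operator $G^*$, as in the semidiscrete versions in that paper.

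*Remark 2* The hypothesis on the active set in [17] does not follow from Assumptions 1 and 2. Let $D=1$, $f=0$, $u_0=0$ and $Gq=qw$, where $w$ is a normalized eigenfunction of $A$. For $\psi\in C^\infty(\bar I)$ with $\psi(T)=0$, set

$$\bar z=-\alpha\psi w,\qquad\bar q=P_{Q_{\rm ad}}\psi,\qquad u_d=u(\bar q)+\partial_t\bar z+\Delta\bar z.$$

These data satisfy Assumption 1, and $\bar q$ is optimal. Choose $\psi$ so that $\psi-q^b$ has infinitely many simple zeros at irrational multiples of $T$. On uniform meshes, the number of intervals in which the constraint switches then tends to infinity, so their total length is not $\mathcal O(k)$. Corollary 2 still applies.
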